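# The Exact Over-fitting Law of Lipschitz-Constrained Neural Networks and Its Effect on Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-constrained neural networks (LCNNs) are used in model predictive control (MPC) to keep large process models from over-fitting noisy data. We determine how much noise they still fit, and what this does to the model. For networks of unrestricted size trained by least squares on $m$ samples in input dimension $d\ge3$, we find the exact leading term of the generalization gap for every Lipschitz target. It is $m^{-1/d}$ times the integral of a universal concave function of the target's Jacobian, which we evaluate up to dimensional constants by a determinant formula. Then, we prove that training on noisy data is asymptotically equivalent, uniformly over targets, to training on noise-free data with a deterministic Jacobian penalty. Finally, we apply the results to sampled nonlinear systems. The trained network systematically underestimates quadratic Lyapunov functions, and tightening the Lipschitz constraint shrinks the generalization gap while increasing this false dissipation.

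**Keywords:** Lipschitz-Constrained Neural Networks; Over-fitting; Generalization Error; Implicit Regularization; Model Predictive Control

## 1. Introduction

Machine-learning-based MPC predicts the next state of a process with a model fitted to noisy measurements. Tan and Wu (2023) proposed LCNNs for this purpose, combining spectral-norm constraints with the GroupSort activation of Anil et al. (2019). In a chemical reactor example, their wide LCNNs tolerated training noise far better than unconstrained networks. Their work raises two theoretical questions.

The first concerns approximation, and it has been settled. Goujon (2026) proved that spectrally constrained ReLU networks are dense among all 1-Lipschitz maps, and Murari et al. (2026) proved the same for GroupSort networks.

The second is how the constraint controls over-fitting. The $O(m^{-1/2})$ bound of Tan and Wu grows with the width and depth, so it does not isolate the effect of the constraint. Size-free guarantees follow from the complexity of the whole Lipschitz class, which is of order $m^{-1/d}$ (von Luxburg and Bousquet, 2004; see also Béthune et al., 2022). Estimation rates for Lipschitz-controlled networks were recently studied by González-Sanz et al. (2026) and Shi et al. (2026). Least squares over very large classes can be rate-suboptimal (Birgé and Massart, 1993; Kur et al., 2020), and Kur et al. (2023) traced such suboptimality to bias. To our knowledge, neither the leading term of the generalization gap for a given target nor the form of the bias has been identified for Lipschitz-constrained least squares.

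In this work, we identify both. Let $F$ be the target, $L$ the imposed Lipschitz constant, $\sigma$ the noise level and $p$ the input density. We prove that the generalization error minus the training error equals

$$2\sigma L\,m^{-1/d}\int p^{1-1/d}\,\gamma(DF/L)\,dz+o_P(m^{-1/d}),$$

where $\gamma$ is a universal concave function satisfying

$$\gamma(A)\asymp\det(I-A^TA)^{1/(2d)}\,\|I-AA^T\|^{1/2}.$$

Thus, over-fitting is governed by the part of the Lipschitz budget that the target leaves unused. The optimizer also frees more of this budget by flattening the model, so the same integral acts as a regularizer. Unlike the classical regularization by input noise (Bishop, 1995), this effect is caused by output noise.

The rest of this article is organized as follows. Section 2 presents the setting. Section 3 constructs and estimates $\gamma$. Section 4 proves the over-fitting law. Section 5 derives the bias and its consequences for Lyapunov-based MPC.

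## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm of a vector or the volume of a set, and $\|A\|$ for the spectral norm. The Jacobian $DG$ of a Lipschitz map exists almost everywhere by Rademacher's theorem. Cubes are closed and axis-parallel, and $3Q$ is the concentric cube with three times the side of $Q$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In Section 3 and Lemma 4, they depend only on the dimensions. Throughout, $d\ge3$.

We use three classical facts.

**(F1)** A 1-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^n$ has a 1-Lipschitz extension to $\mathbb R^d$ (Kirszbraun's theorem).

**(F2)** Let $P_m$ be the empirical measure of $m$ independent samples from a law $P$ on a compact set $\Omega\subset\mathbb R^d$. Let $W_m$ be the supremum of $|\int\psi\,d(P_m-P)|$ over 1-Lipschitz $\psi$. Then $\mathbb EW_m\le C_\Omega m^{-1/d}$ (Dudley, 1969). One sample changes $W_m$ by $O(1/m)$, so its variance is $O(1/m)$. Hence $W_m\le2C_\Omega m^{-1/d}$ with probability tending to one.

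**(F3)** If $M:Q\to\mathbb R^d$ is Lipschitz on a cube of side $r$, there is an affine map $\rho$ with skew-symmetric Jacobian such that $\int_Q|M-\rho|\le Cr\int_Q\|DM+DM^T\|$ (the Korn–Poincaré inequality; Temam, 1985, Chapter II).

### 2.2. Class of Systems

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^k,$$

with continuously differentiable $f$ and $g$. Put $z=(x,u)$ and $d=n+k$. Let $F(z)$ be the state reached from $x$ when $u$ is held for a sampling period $\Delta$. On a compact operating region, the variational equation gives constants $K_0,\Delta_0>0$ such that

$$\|DF-[\,I\;\;0\,]\|\le K_0\Delta\qquad(0<\Delta\le\Delta_0).\tag{1}$$

This structure is used only in Section 5.2. Elsewhere, $F$ is an arbitrary Lipschitz map, and $n\ge1$ and $d\ge3$ are unrelated.

### 2.3. LCNNs Trained on Noisy Data

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $P$ have a continuous positive density $p$ on $\Omega$. Fix $L,\sigma>0$, and let $\mathcal L$ be the set of $L$-Lipschitz maps $\Omega\to\mathbb R^n$. For $F\in\mathcal L$, the data are

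$$Y_i=F(Z_i)+\sigma\xi_i,\qquad i=1,\dots,m,$$

where $Z_i\sim P$ and $\xi_i\sim N(0,I_n)$ are all independent. We write $\|\cdot\|_P$ and $\|\cdot\|_m$ for the norms of $L^2(P)$ and $L^2(P_m)$, and $\langle\cdot,\cdot\rangle_m$ for the empirical inner product. The **training error** and **generalization error** are

$$\hat{\mathcal E}(G)=\frac1m\sum_{i=1}^m|Y_i-G(Z_i)|^2,\qquad \mathcal E(G)=n\sigma^2+\|G-F\|_P^2 .$$

An LCNN alternates affine layers with the GroupSort activation of group size 2. Its last weight matrix has spectral norm at most $L$, and the others have spectral norm at most 1. LCNNs of arbitrary width and depth are uniformly dense in $\mathcal L$ (Murari et al., 2026, Corollary 4.1). Therefore, for every dataset, some LCNN meets the following definition.

**Definition 1.** A **trained model** is any measurably chosen $\hat F\in\mathcal L$ with $\hat{\mathcal E}(\hat F)\le\inf_{\mathcal L}\hat{\mathcal E}+1/m$. Its **generalization gap** is $\operatorname{Gap}=\mathcal E(\hat F)-\hat{\mathcal E}(\hat F)$.

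## 3. The Noise Capacity of a Lipschitz Constraint

This section measures how much noise can be fitted by perturbing a linear map within the Lipschitz constraint. A **noise field** is a Poisson point process whose points $z$ carry independent marks $\xi_z\sim N(0,I_n)$. We write $\xi(v)=\sum_z\xi_z\cdot v(z)$. For the field of intensity $R^d$ on $U=[0,1]^d$, put $N_R(v)=R^{1-d}\xi(v)$.

**Definition 2.** Let $A\in\mathbb R^{n\times d}$ with $\|A\|\le1$. A map $v:\mathbb R^d\to\mathbb R^n$ is **$A$-admissible** on a set $Q$ if it vanishes outside the interior of $Q$ and $z\mapsto Az+v(z)$ is 1-Lipschitz. Let $S_R(A)$ be the maximum of $N_R(v)$ over the $A$-admissible maps on $U$. The **noise capacity** of $A$ is

$$\gamma(A)=\sup_{R>0}\mathbb E\,S_R(A).$$

A sum of admissible maps on nonoverlapping cubes is admissible on their union. The constraint is jointly convex in $(A,v)$, so $S_R$ is concave, and it is nonnegative. On a subcube of side $r$, the corresponding maximum has the law of $r^dS_{rR}(\cdot)$.

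### 3.1. Two Estimates

Let $Q_0$ be a cube of side $2^J$, and let $\mathcal D_j$ be the set of its dyadic subcubes of side $2^j$. For continuous $v$, define

$$\omega_v(Q)=\min_{\ell\text{ affine}}\ \sup_Q|v-\ell|,\qquad [v]=\max_{0\le j\le J}\,2^{j(d-1)}\sum_{Q\in\mathcal D_j}\omega_v(Q).$$

The first lemma requires only this averaged form of Lipschitz continuity. Its counting step follows the idea used for greedy lattice animals (Cox et al., 1993).

**Lemma 1.** *For a noise field of intensity at most 1 on $Q_0$, there is a random variable $K$ with $\mathbb EK^2\le C$ such that, for all continuous $v$,*

$$|\xi(v)|\le K\big([v]+2^{Jd/2}\sup|v|\big).$$

*Proof.* Let $X_Q$ be the supremum of $|\sum_{z\in Q}\xi_z\cdot\ell(z)|$ over affine $\ell$ with $|\ell|\le1$ on $Q$. For $Q\in\mathcal D_0$, put $T_Q=\sum_{z\in Q}|\xi_z|$. For $Q\in\mathcal D_j$ with $j\ge1$, put $T_Q=2^{-jd/2}\sum_{Q'}X_{Q'}$, where the sum runs over the children of $Q$.

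For fixed $j$, the $T_Q$ are independent and satisfy $\mathbb Ee^{cT_Q}\le C$. For $j=0$, this follows from the compound Poisson formula. For $j\ge1$, each $X_{Q'}$ is at most $C$ times a sum of $n(d+1)$ variables $|\sum_{z\in Q'}\xi_z^a\psi(z)|$, where $\xi^a_z$ is a coordinate and $|\psi|\le1$. For $|t|\le1$,

$$\mathbb E\exp\Big(t\sum_{z\in Q'}\xi_z^a\psi(z)\Big)\le\exp\big(|Q'|(e^{t^2/2}-1)\big)\le e^{t^2|Q'|},$$

and Hölder's inequality gives the claim.

The best affine approximations of $v$ on a cube $Q$ and on a child $Q'$ differ by at most $2\omega_v(Q)$ on $Q'$. Telescoping therefore gives

$$|\xi(v)|\le2X_{Q_0}\sup|v|+2\sum_{j=0}^J2^{jd/2}\sum_{Q\in\mathcal D_j}\omega_v(Q)T_Q.\tag{2}$$

Fix $j$. Call a nonempty family $\mathcal T\subset\bigcup_{i\ge j}\mathcal D_i$ a tree if it contains all ancestors of its members. There are at most $2^{2^ds}$ trees with $s$ members, since a tree is determined by listing the children of each member. Set

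$$K_j=\max_{\mathcal T}\frac1{\#\mathcal T}\sum_{Q\in\mathcal T\cap\mathcal D_j}T_Q.$$

A union bound gives $\mathbb P(K_j>t)\le\sum_{s\ge1}(Ce^{-ct})^s$, so $\mathbb EK_j^2\le C$.

Since $\omega_v$ is monotone under inclusion, each nonempty level set $\{Q\in\bigcup_{i\ge j}\mathcal D_i:\omega_v(Q)>t\}$ is a tree. Integrating over $t$, we obtain

$$\sum_{Q\in\mathcal D_j}\omega_v(Q)T_Q\le K_j\sum_{i\ge j}\sum_{Q\in\mathcal D_i}\omega_v(Q)\le2K_j2^{-j(d-1)}[v].$$

Substitute this into Eq. 2. The lemma follows because $\sum_j2^{-j(d/2-1)}<\infty$ and $\mathbb EX_{Q_0}^2\le C2^{Jd}$. ∎

Rescaling gives the following special case. For a field of intensity at most $R^d$ on a cube of side $r\ge1/R$, and for all Lipschitz $v$,

$$|\xi(v)|\le K\big(\operatorname{Lip}(v)\,r^dR^{d-1}+(rR)^{d/2}\sup|v|\big),\qquad\mathbb EK^2\le C.\tag{3}$$

The first term can be omitted when $v$ is affine.

The second lemma combines (F3) with the standard local boundedness argument for monotone maps (see Alberti and Ambrosio, 1999).

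**Lemma 2.** *Let $M:\mathbb R^d\to\mathbb R^d$ be Lipschitz and monotone, that is, $(M(y)-M(y'))\cdot(y-y')\ge0$. For each cube $Q$ of side $r$, there is an affine map $\rho$ with skew-symmetric Jacobian such that*

$$\sup_Q|M-\rho|\le Cr^{1-d}\int_{3Q}\operatorname{div}M.$$

*Proof.* The matrix $DM+DM^T$ is positive semidefinite, so its norm is at most $2\operatorname{div}M$. Take $\rho$ from (F3) on $3Q$. Then $\tilde M=M-\rho$ is monotone and $\int_{3Q}|\tilde M|\le Cr\int_{3Q}\operatorname{div}M$.

Let $y\in Q$ with $\tilde M(y)\neq0$, and let $a=\tilde M(y)/|\tilde M(y)|$. The ball of radius $r/4$ about $y+ra/2$ lies in $3Q$. For $y'$ in this ball,

$$\tilde M(y')\cdot(y'-y)\ge\tilde M(y)\cdot(y'-y)\ge r|\tilde M(y)|/4.$$

Hence $|\tilde M(y')|\ge|\tilde M(y)|/3$. Integrating over the ball completes the proof. ∎

### 3.2. The Determinant Formula

**Theorem 3.** *For all $A\in\mathbb R^{n\times d}$ with $\|A\|\le1$,*

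$$\gamma(A)\asymp\det(I-A^TA)^{1/(2d)}\,\|I-AA^T\|^{1/2},$$

*with constants depending only on $d$ and $n$.*

*Proof.* First let $\|A\|<1$. Define

$$B_1=(I-A^TA)^{1/2},\quad B_2=(I-AA^T)^{1/2},\quad\delta=(\det B_1)^{1/d},\quad\tau=\|B_2\|.$$

The singular value decomposition gives $AB_1=B_2A$. We must show that $\gamma(A)\asymp\delta\tau$.

We work with a field of unit intensity, for which the maximum of $\xi(v)$ over admissible maps on a cube of side $R$ has mean $R^d\,\mathbb ES_R(A)$. The substitution $y=B_1z/\delta$ preserves volume, and hence the law of the field. Write $v(z)=\delta\tilde v(y)$ and

$$M(y)=y-2B_1^{-1}A^T\tilde v(y).$$

Expanding the square shows that $z\mapsto Az+v(z)$ is 1-Lipschitz if and only if

$$|\tilde v(y)-\tilde v(y')|^2\le(M(y)-M(y'))\cdot(y-y')\quad\text{for all }y,y'.\tag{4}$$

*Lower bound.* Choose a unit vector $a$ with $B_2a=\tau a$. Let $\tilde v=\tau\psi a/3$, where $\psi$ is scalar and 1-Lipschitz. Then $M(y)=y-\frac23\psi(y)A^Ta$. The right side of Eq. 4 is at least $|y-y'|^2/3$, so Eq. 4 holds.

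Select the points $y_i$ of the field that have no other point within distance 2, and whose unit balls lie inside the image of $[0,R]^d$. For large $R$, their expected number is at least $cR^d$. The function

$$\psi(y)=\sum_i\operatorname{sign}(\xi_{y_i}\cdot a)\,(1-|y-y_i|)_+$$

is 1-Lipschitz and gives $\mathbb E\xi(v)\ge c\delta\tau R^d$.

*Upper bound.* Let $Q_0$ be a cube of side $2^J$ in the $y$ variables. Suppose that $\tilde v$ vanishes outside $Q_0$ and satisfies Eq. 4. Then $M$ is monotone, and $\int_{3Q_0}\operatorname{div}M=d|3Q_0|$. Put $\mu_Q=r^{-d}\int_{3Q}\operatorname{div}M$ for $Q\in\mathcal D_j$ and $r=2^j$. By bounded overlap,

$$\sum_{Q\in\mathcal D_j}r^d\mu_Q\le C|Q_0|.$$

We claim that $\omega_{\tilde v}(Q)\le C\tau r(1+\mu_Q)$. There are two cases.

- Suppose that $\tau>1/2$. Subtracting the map $\rho$ of Lemma 2 from $M$ does not change the right side of Eq. 4. Hence $\omega_{\tilde v}(Q)^2\le Cr^2\mu_Q$.
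- Suppose that $\tau\le1/2$. Then $AA^T\succeq\frac34I$. The matrix $T=(AA^T)^{-1}AB_1=(AA^T)^{-1}B_2A$ has norm at most $2\tau$, and $\tilde v(y)=\frac12T(y-M(y))$. Lemma 2 gives $\omega_{\tilde v}(Q)\le C\tau r\mu_Q$.

The claim follows, and so $[\tilde v]\le C\tau|Q_0|$. Also, $\sup|\tilde v|\le C_A2^J$ for a constant depending on $A$, because $v$ is 2-Lipschitz.

Now fix $R$. As $J\to\infty$, the preimage of $Q_0$ contains $(1-o(1))|Q_0|/R^d$ nonoverlapping cubes of side $R$. Apply Lemma 1 to the sum of the optimal admissible maps on these cubes. This gives

$$(1-o(1))\,|Q_0|\,\mathbb ES_R(A)\le C\delta\big(\tau|Q_0|+C_A2^{J(1+d/2)}\big).$$

Since $d\ge3$, the last term is $o(|Q_0|)$. Therefore, $\mathbb ES_R(A)\le C\delta\tau$.

Finally, let $\|A\|=1$. Concavity gives $tS_R(A)\le S_R(tA)$ for $0<t<1$. Letting $t\uparrow1$ in the upper bound shows that $\gamma(A)=0$. ∎

**Corollary 1.** *The function $\gamma$ is concave and continuous. It satisfies $\gamma(OA)=\gamma(A)$ for orthogonal $O$, and $\gamma(A)\le C(1-\|A\|)^{1/(2d)}$. For each $\theta\in(0,1)$,*

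$$\lim_{R\to\infty}\mathbb E\sup_{\|A\|\le1-\theta}|S_R(A)-\gamma(A)|=0.\tag{5}$$

*Proof.* Fix $A$ and $R_0$. By tiling, $S_R(A)$ is at least $(R_0/R)^d$ times a sum of $\lfloor R/R_0\rfloor^d$ independent copies of $S_{R_0}(A)$. The law of large numbers, followed by optimization over $R_0$, gives $\mathbb E(\gamma(A)-S_R(A))_+\to0$. Since $\mathbb ES_R(A)\le\gamma(A)$, we obtain convergence in mean.

By Eq. 3, $0\le S_R\le CK$ on the whole unit ball for $R\ge1$. Concavity then makes $S_R$ Lipschitz with constant $CK/\theta$ on the ball of radius $1-\theta$, and a finite net gives Eq. 5. The limit $\gamma$ is concave, hence continuous in the interior. Theorem 3 gives the stated bound and continuity at the boundary. Invariance under $O$ follows from that of the Gaussian law. ∎

## 4. The Exact Generalization Gap of LCNNs

In this section, we pass from linear maps to arbitrary targets. Define

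$$\varepsilon=m^{-1/d},\qquad\lambda=\sigma L\varepsilon,\qquad\Gamma(G)=\int_\Omega p^{1-1/d}\,\gamma(DG/L)\,dz.$$

The functional $\Gamma$ is bounded and concave on $\mathcal L$. It is upper semicontinuous under uniform convergence, since the Jacobians then converge weakly in $L^2$. Dividing the outputs by $L$, we assume $L=1$ in Section 4.1 and in the proofs of Sections 4.2–5.1.

### 4.1. Localization of the Fitted Noise

The following scheme comes from stochastic homogenization (Dal Maso and Modica, 1986) and from limit theorems for random Euclidean optimization (Beardwood et al., 1959; Dobrić and Yukich, 1995). Here it must respect a hard constraint and hold uniformly over rough maps.

Let $\mathcal K$ be the compact set of 1-Lipschitz maps $U\to\mathbb R^n$ that vanish at $0$. Let $A_Q(G)$ be the average of $DG$ over a cube $Q$.

**Lemma 4.** *As $R\to\infty$, the following statements hold.*

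*(a) $\mathbb E\sup_{G\in\mathcal K}\big(N_R(G)-\gamma(A_U(G))\big)_+\to0$.*

*(b) For each $H\in\mathcal K$, there is a random 1-Lipschitz map $G$, equal to $H$ on $\partial U$, such that $\mathbb E\big(\int_U\gamma(DH)-N_R(G-H)\big)_+\to0$ uniformly in $H$.*

*Proof.* Fix $\theta=2^{-s}\le1/4$. For a map $G\in\mathcal K$ and a dyadic cube $Q$ of side $r$, let $\ell_Q$ be the affine map with Jacobian $A_Q=A_Q(G)$ that agrees with $G$ at the center. Call $Q$ flat if $\sup_Q|G-\ell_Q|<\theta^2r$. Let $Q'$ be the concentric cube of side $(1-2\theta)r$.

By the divergence theorem, $A_Q(G)$ is continuous in $G$, and all sufficiently small dyadic cubes containing a point of differentiability are flat. Hence each $G$ has a generation in which the flat cubes have total volume greater than $1-\theta$. This condition is open in $G$. By compactness, the generation can always be chosen below some $i_0=i_0(\theta)$. Only finitely many cubes are therefore involved.

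(a) On each flat cube of this generation, put

$$\chi=\min\{1,\operatorname{dist}(\cdot,\partial Q)/(\theta r)\},\qquad v_Q=\chi\,(G-\ell_Q),$$

and extend $v_Q$ by zero. Then

$$A_Q+Dv_Q=\chi DG+(1-\chi)A_Q+(G-\ell_Q)\nabla\chi^T$$

has norm at most $1+\theta$. Thus $v_Q/(1+\theta)$ is admissible for $A_Q/(1+\theta)$. By Eq. 5 and Jensen's inequality,

$$\sum_{Q\text{ flat}}N_R(v_Q)\le(1+\theta)\,\gamma\Big(\frac{A_U(G)}{1+\theta}\Big)+e_R,$$

where $e_R\ge0$ does not depend on $G$ and $\mathbb Ee_R\to0$.

The remainder $G-\sum v_Q$ is bounded and 4-Lipschitz, and it is affine on $Q'$ for each flat $Q$. Apply Eq. 3 on each cube $q$ of generation $i_0+s$, with random constants $K_q$. After normalization, the second terms in Eq. 3 tend to zero in mean, since $R^{1-d/2}\to0$. The first terms occur only on cubes of total volume at most $C\theta$. By Cauchy–Schwarz, their sum is at most

$$C\sqrt\theta\,\Big(\sum_q|q|K_q^2\Big)^{1/2},$$

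which has mean at most $C\sqrt\theta$. Let $R\to\infty$ and then $\theta\to0$, using the uniform continuity of $\gamma$.

(b) Choose the generation for $H$, and retain the flat cubes with $\|A_Q\|\le1-\theta$. For $z\in Q'$ and $z'\in\partial Q$, we have $|z-z'|\ge\theta r$. Therefore,

$$|\ell_Q(z)-H(z')|\le(1-\theta)|z-z'|+\theta^2r\le|z-z'|.$$

By (F1), we can modify $H$ inside the retained cubes to obtain a deterministic 1-Lipschitz map $H'$ equal to $\ell_Q$ on each $Q'$. The centered variable $N_R(H'-H)$ has variance $O(R^{2-d})$.

Let $G$ be $H'$ plus the optimal $A_Q$-admissible maps on the cubes $Q'$. By Eq. 5, up to an error tending to zero in mean uniformly in $H$, the quantity $N_R(G-H)$ equals

$$\sum_{Q\text{ retained}}|Q'|\gamma(A_Q)\ \ge\ \sum_{\text{all }Q}|Q|\gamma(A_Q)-C\theta^{1/(2d)}\ \ge\ \int_U\gamma(DH)-C\theta^{1/(2d)}.$$

Here we used Corollary 1 and Jensen's inequality. Letting $\theta\to0$ sufficiently slowly with $R$ completes the proof. ∎

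Next, we return to the training sample. Put

$$N(G)=\frac1{m\varepsilon}\sum_{i=1}^m\xi_i\cdot G(Z_i),\qquad h=\varepsilon^{3/4},$$

so that $\varepsilon\ll h\ll\sqrt\varepsilon$. Extend each $G\in\mathcal L$ to $\mathbb R^d$ by composing it with the nearest-point projection onto $\Omega$. Let $G_h(z)$ be the average of $G$ over the cube $Q$ of side $h$ centered at $z$. Then $G_h\in\mathcal L$, $|G_h-G|\le Ch$, and $DG_h(z)=A_Q(G)$.

**Lemma 5.** *Fix $b>0$ and let $\mathcal L_b=\{G\in\mathcal L:\sup|G|\le b\}$.*

*(a) $\sup_{G\in\mathcal L_b}\big(N(G)-\Gamma(G_h)\big)\le o_P(1)$.*

*(b) For any deterministic sequence $H=H_m\in\mathcal L_b$, there are random maps $\tilde H\in\mathcal L$ with $|\tilde H-H|\le Ch$ and $N(\tilde H)\ge\Gamma(H)-o_P(1)$.*

*Proof.* Replace the number of summands in $N$ by an independent Poisson variable of mean $m$. Uniformly over maps with a fixed bound, this changes $N$ by $O(m^{-1/2}/\varepsilon)=o(1)$ in mean. We may thus use a noise field of intensity $mp$.

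(a) Take any translate of the grid of side $h$. Let $\bar G$ equal, on each grid cube, the value of $G$ at its lower corner. Group the cubes dyadically into cubes of side $r=2^jh$, until $r$ exceeds the diameter of $\Omega$. Successive piecewise constant approximations of $G$ differ by $O(r)$. There are $O(r^{-d})$ cubes of side $r$ meeting $\Omega$, and the sum of the marks in each has mean norm $O(\sqrt{mr^d})$. Therefore,

$$\mathbb E\sup_{G\in\mathcal L_b}|N(\bar G)|\le C\sum_r(\varepsilon/r)^{d/2-1}+Cb\,m^{-1/2}/\varepsilon\to0.$$

It remains to bound $N(G-\bar G)$. By Eq. 3, the cubes meeting $\partial\Omega$ contribute $O(h)$ in mean, uniformly in $G$.

On every other cube $Q\subset\Omega$, let $p_Q=\min_Qp$. Split the field into a homogeneous field of intensity $mp_Q$ and a residual field of intensity at most $m\alpha$. By uniform continuity of $p$, we can choose $\alpha\to0$ with $\alpha\ge(\varepsilon/h)^d$. By Eq. 3, the residual fields contribute $O(\alpha^{1-1/d})$ in mean.

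Rescale $Q$ to $U$, dividing $G-\bar G$ by $h$ to obtain $G^Q\in\mathcal K$. The homogeneous field then contributes

$$h^dp_Q^{1-1/d}N_R(G^Q),\qquad R=p_Q^{1/d}h/\varepsilon\to\infty.$$

Lemma 4(a) now gives

$$N(G)\le\sum_{Q\subset\Omega}h^dp_Q^{1-1/d}\gamma(A_Q(G))+e,$$

where $e\ge0$ does not depend on $G$, and $\mathbb Ee\to0$ uniformly over translates of the grid. The average of the sum over all translates is at most $\Gamma(G_h)$. This proves (a).

(b) Fix one grid. Apply Lemma 4(b) to the homogeneous field on each interior cube, and leave $H$ unchanged elsewhere. The pieces agree on the boundaries of the cubes, so the resulting map $\tilde H$ is in $\mathcal L$ and $|\tilde H-H|\le Ch$. The residual fields are negligible as before. Hence $N(\tilde H-H)\ge\Gamma(H)-o_P(1)$. Finally, $N(H)$ is centered with variance $O(1/(m\varepsilon^2))=o(1)$. ∎

### 4.2. The Over-fitting Law

**Definition 3.** The **regularized target** $F_\lambda$ is the minimizer over $G\in\mathcal L$ of

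$$\mathcal J(G)=\|G-F\|_P^2-2\lambda\Gamma(G).$$

It exists by the Arzelà–Ascoli theorem and semicontinuity. Concavity of $\Gamma$ gives uniqueness, together with

$$\mathcal J(G)\ge\mathcal J(F_\lambda)+\|G-F_\lambda\|_P^2\qquad(G\in\mathcal L).\tag{6}$$

Note that $F_\lambda$ is deterministic. It is the fit to noise-free data under the convex Jacobian penalty $-2\lambda\Gamma$.

**Theorem 6.** *Let $d\ge3$, and let $\hat F$ be any trained model. As $m\to\infty$, uniformly over all targets $F\in\mathcal L$,*

$$\|\hat F-F_\lambda\|_P^2=o_P(\lambda),\qquad \operatorname{Gap}=2\lambda\,\Gamma(F_\lambda)+o_P(\lambda),$$

$$\mathcal E(\hat F)=n\sigma^2+\|F_\lambda-F\|_P^2+o_P(\lambda).$$

*Proof.* It suffices to consider an arbitrary sequence $F=F_m$. After subtracting a constant, $|F|\le\operatorname{diam}\Omega$. Optimality with respect to additive constants shows that $F_\lambda$ has the same mean as $F$. Likewise, the mean training residual of $\hat F$ has norm at most $m^{-1/2}$. Hence all three maps lie in a fixed $\mathcal L_b$ with probability tending to one.

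Expanding the training error gives

$$\hat{\mathcal E}(G)=\frac{\sigma^2}m\sum_i|\xi_i|^2+2\lambda N(F)+\hat{\mathcal J}(G),\qquad\hat{\mathcal J}(G)=\|G-F\|_m^2-2\lambda N(G).\tag{7}$$

By (F2), every $G\in\mathcal L$ satisfies

$$\big|\,\|G-F\|_m^2-\|G-F\|_P^2\,\big|\le4W_m\sup|G-F|.\tag{8}$$

We have $\hat{\mathcal J}(\hat F)\le\hat{\mathcal J}(F)+1/m$ and $N(F)=o_P(1)$. Lemma 5(a) therefore gives $\|\hat F-F\|_m^2=O_P(\varepsilon)$. By Eq. 8, also $\|\hat F-F\|_P^2=O_P(\varepsilon)$. Similarly, $\mathcal J(F_\lambda)\le\mathcal J(F)$ gives $\|F_\lambda-F\|_P^2=O(\varepsilon)$.

Uniformly Lipschitz maps that tend to zero in $L^2(P)$ tend to zero uniformly. Thus the right side of Eq. 8 is $o_P(\varepsilon)$ for $\hat F$, and also for the map $\tilde F_\lambda$ supplied by Lemma 5(b). Moreover, a perturbation of size $O(h)=o(\sqrt\varepsilon)$ changes these squared distances by $o_P(\varepsilon)$.

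Apply, in order, the minimality of $F_\lambda$, Lemma 5(a), the near-minimality of $\hat F$, and Lemma 5(b):

$$\mathcal J(F_\lambda)\le\mathcal J(\hat F_h)\le\hat{\mathcal J}(\hat F)+o_P(\varepsilon)\le\hat{\mathcal J}(\tilde F_\lambda)+o_P(\varepsilon)\le\mathcal J(F_\lambda)+o_P(\varepsilon).$$

All these quantities therefore agree up to $o_P(\varepsilon)$. By Eq. 6, $\|\hat F_h-F_\lambda\|_P^2=o_P(\varepsilon)$, which proves the first and third statements. Comparing $\hat{\mathcal J}(\hat F)$ with $\mathcal J(F_\lambda)$ then gives

$$N(\hat F)=\Gamma(F_\lambda)+o_P(1).\tag{9}$$

Finally, $m^{-1}\sum_i|\xi_i|^2=n+o_P(\varepsilon)$. Eqs. 7 and 8 give $\operatorname{Gap}=2\lambda N(\hat F)+o_P(\varepsilon)$, and this completes the proof. ∎

**Corollary 2.** *For every fixed $F\in\mathcal L$, we have $\Gamma(F_\lambda)\to\Gamma(F)$, $\|\hat F-F\|_P^2=o_P(\lambda)$, and*

$$m^{1/d}\operatorname{Gap}\ \longrightarrow\ 2\sigma L\int_\Omega p^{1-1/d}\,\gamma(DF/L)\,dz\quad\text{in probability}.$$

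*The limit is zero if and only if $\|DF\|=L$ almost everywhere.*

*Proof.* We have $0\le\|F_\lambda-F\|_P^2\le2\lambda(\Gamma(F_\lambda)-\Gamma(F))$. Hence $F_\lambda\to F$ uniformly, and upper semicontinuity gives $\Gamma(F_\lambda)\to\Gamma(F)$. Now apply Theorems 6 and 3. ∎

### 4.3. Comparison with Worst-Case Bounds

Uniform convergence bounds give $\operatorname{Gap}=O_P(m^{-1/d})$ without distinguishing between targets. Corollary 2 gives the limit for each target. Theorem 6 also explains the worst case.

**Corollary 3.** *As $m\to\infty$, $\sup_{F\in\mathcal L}\|F_\lambda-F\|_P^2\asymp\lambda$.*

*Proof.* The upper bound holds because $\Gamma$ is bounded. For the lower bound, let $a^2=\lambda\Gamma(0)>0$. Take $F(z)=(s(z_1),0,\dots,0)$, where $s$ is a triangular wave with slopes $\pm1$ and amplitude $a$. From $\mathcal J(F_\lambda)\le\mathcal J(0)$, we get $\Gamma(F_\lambda)\ge\Gamma(0)/2$. Corollary 1 and Hölder's inequality then give $\int_\Omega(1-\|DF_\lambda\|)\ge c$.

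On the other hand, $1-\|DF_\lambda\|\le s'\,\partial_1(F-F_\lambda)_1$. Let $\Sigma$ be the union of $\partial\Omega$ and the hyperplanes on which $s'$ jumps. Put $\chi=\min\{1,\operatorname{dist}(\cdot,\Sigma)/(\theta a)\}$, so that $\chi=1$ outside a subset of $\Omega$ of volume $C\theta$. Multiplying by $\chi$ and integrating by parts gives

$$c\le C\theta+C\|F-F_\lambda\|_P/(\theta a).$$

Choosing a small constant $\theta$ proves the claim. ∎

**Remark 1.** The minimax squared error for Lipschitz regression is of order $m^{-2/(d+2)}$ (Stone, 1982), which is $o(\lambda)$. Suboptimality of this kind is expected from the works cited in Section 1. Theorem 6 shows that, to leading order, the entire worst-case excess error is the deterministic smoothing $F\mapsto F_\lambda$.

## 5. Application to Predictive Control

### 5.1. Bias of the Trained Model

For a fixed target, Corollary 2 shows that the squared error is $o_P(\lambda)$. The penalty is nevertheless visible in averages of the predictions. Suppose that $\operatorname{Lip}(F)<L$. For Lipschitz $\varphi:\Omega\to\mathbb R^n$, concavity gives the finite one-sided derivative

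$$\Gamma'(F;\varphi)=\lim_{t\downarrow0}\frac{\Gamma(F+t\varphi)-\Gamma(F)}t=\int_\Omega p^{1-1/d}\,\gamma'(DF/L;\,D\varphi/L)\,dz.$$

**Theorem 7.** *If $\operatorname{Lip}(F)<L$, then for every Lipschitz $\varphi$,*

$$\Gamma'(F;\varphi)-o_P(1)\ \le\ \lambda^{-1}\langle\hat F-F,\varphi\rangle_m\ \le\ -\Gamma'(F;-\varphi)+o_P(1).$$

*Proof.* By strong convexity, $\hat F$ is within $m^{-1/2}=o(\lambda)$ of an exact minimizer in the norm $\|\cdot\|_m$. We may therefore assume that it is exact. Its optimality condition is

$$\langle\hat F-F,G-\hat F\rangle_m\ge\lambda\big(N(G)-N(\hat F)\big)\qquad(G\in\mathcal L).$$

Fix a small $t>0$, put $H=F+t\varphi\in\mathcal L$, and take $G=\tilde H$ from Lemma 5(b). Since $G-\hat F=t\varphi+(\tilde H-H)+(F-\hat F)$, the left side is at most

$$t\langle\hat F-F,\varphi\rangle_m+Ch\|\hat F-F\|_m=t\langle\hat F-F,\varphi\rangle_m+o_P(\lambda).$$

By Eq. 9 and Corollary 2, the right side is at least $\lambda(\Gamma(F+t\varphi)-\Gamma(F))-o_P(\lambda)$. Divide by $t\lambda$, let $m\to\infty$, and then let $t\downarrow0$. Replacing $\varphi$ by $-\varphi$ gives the upper bound. ∎

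**Remark 2.** When the two bounds coincide, Theorem 7 is an exact limit, and the leading bias can be removed. Add independent Gaussian noise of variance $3\sigma^2$ to each output coordinate, and train a second model $\hat F_2$. Its parameter is $2\lambda$, so $\langle2\hat F-\hat F_2-F,\varphi\rangle_m=o_P(\lambda)$.

### 5.2. Lyapunov-based MPC

Lyapunov-based MPC evaluates a candidate input through $V(\hat F(x,u))$, where $V$ is a Lyapunov function. We measure the **false dissipation** of the model by

$$\mathcal B_m(V)=\frac1m\sum_{i=1}^m\big[V(F(Z_i))-V(\hat F(Z_i))\big].$$

**Corollary 4.** *If $\operatorname{Lip}(F)<L$ and $V\in C^2(\mathbb R^n)$ is convex, then $\mathcal B_m(V)\ge-o_P(\lambda)$.*

*Proof.* Put $\varphi=\nabla V\circ F$. By Corollary 2 and Eq. 8, the second-order Taylor remainder in $\mathcal B_m(V)$ is $o_P(\lambda)$. Theorem 7 therefore gives

$$\Gamma'(F;-\varphi)-o_P(1)\le\mathcal B_m(V)/\lambda\le-\Gamma'(F;\varphi)+o_P(1).\tag{10}$$

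Write $A=DF/L$ and $B=\nabla^2V(F)\succeq0$, so that $D\varphi/L=BA$. For small $t>0$, the matrix $I-tB$ is a convex combination of orthogonal matrices. By Corollary 1, $\gamma((I-tB)A)\ge\gamma(A)$. Hence $\Gamma'(F;-\varphi)\ge0$. ∎

For sampled systems under a tight constraint, the false dissipation is strictly positive, and its order can be determined.

**Theorem 8.** *Let $d=n+k\ge3$. There are $\eta_0,c,C>0$, depending only on $n$ and $k$, with the following property. Let $F$ be the flow map of Section 2.2 with $\Delta\le\Delta_0$. Fix $L=1+\eta$ with $2K_0\Delta\le\eta\le\eta_0$. Let $V$ be a positive definite quadratic form, and put $\kappa=\int_\Omega p^{1-1/d}$. Then, with probability tending to one as $m\to\infty$,*

$$c\le\frac{\operatorname{Gap}}{\kappa\,\sigma\,m^{-1/d}\,\eta^{1-k/(2d)}}\le C,\qquad c\le\frac{\mathcal B_m(V)}{\kappa\,\|\nabla^2V\|\,\sigma\,m^{-1/d}\,\eta^{-k/(2d)}}\le C.$$

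*If $k\ge1$ and $\eta$ is also sufficiently small in terms of $\sigma,V,P$ and the system, the second estimate holds on unseen data, that is, for $\int(V\circ F-V\circ\hat F)\,dP$.*

*Proof.* Put $\beta=(n+d)/(2d)=1-k/(2d)$. By Eq. 1, all $n$ singular values of $A=DF/L$ lie in $[1-2\eta,\,1-\eta/4]$. Theorem 3 gives $\gamma(A)\asymp\eta^\beta$, and the first estimate follows from Corollary 2.

Let $B=\nabla^2V/\|\nabla^2V\|$. Take $t=K_1\eta\le1$, with $K_1$ to be chosen, and put $A_t=(I-tB)A$. Since $\|A_t\|\le1-\eta/4$, we have $\det(I-A_t^TA_t)\ge(\eta/4)^n$. Testing on a top eigenvector of $B$ gives $\|I-A_tA_t^T\|\ge t$. By Theorem 3,

$$\gamma(A_t)\ge c\sqrt{K_1}\,\eta^\beta\ge\gamma(A)+\eta^\beta$$

for a sufficiently large $K_1=K_1(n,k)\ge4$. We take $\eta_0=1/K_1$. Concavity now gives

$$\gamma'(A;-BA)\ge\eta^{\beta-1}/K_1.$$

In the other direction, $\|(I+\eta B/4)A\|\le1$ and $\gamma\ge0$. Concavity therefore gives

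$$\gamma'(A;BA)\ge-4\gamma(A)/\eta\ge-C\eta^{\beta-1}.$$

Integrating both bounds and using Eq. 10 proves the second estimate.

Finally, with probability tending to one, $V\circ F-V\circ\hat F$ has a Lipschitz constant bounded independently of $\eta$. By (F2), replacing $P_m$ by $P$ changes its average by at most $C'm^{-1/d}$, with $C'$ independent of $\eta$. For $k\ge1$ and small $\eta$, this is less than half of the lower bound just proved. ∎

For example, the planar system $\dot x_1=-ux_2$, $\dot x_2=ux_1$ conserves $|x|^2$ for every input. Under the conditions of Theorem 8, a trained model nevertheless predicts that $|x|^2$ decreases on average. For the reactor of Tan and Wu (2023), $n=k=2$. The gap then scales as $\eta^{3/4}m^{-1/4}$, while the false dissipation scales as $\eta^{-1/4}m^{-1/4}$.

**Remark 3.** Theorem 8 holds with $\Delta$ and $\eta$ fixed as $m\to\infty$. It concerns averages over the input distribution and does not assert closed-loop instability. All our results concern near-global minimizers over networks of unrestricted size. Small networks and early stopping can provide additional regularization.

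## 6. Conclusions

In this work, we determined the leading-order over-fitting of LCNNs trained by least squares. First, we introduced the noise capacity of a Jacobian and estimated it by a determinant formula. Then, we showed that its integral gives the exact leading term of the generalization gap and acts as a deterministic penalty on the learned model. Finally, we showed that this penalty makes models of sampled systems predict dissipation that the process does not have. A tighter Lipschitz constraint reduces the gap but increases this bias, so close agreement between training and test errors does not by itself validate a predicted Lyapunov decrease. The exact values of $\gamma$, its differentiability, and the joint limit $\Delta\to0$, $m\to\infty$ remain open.

## Literature Cited

Alberti, G., Ambrosio, L., 1999. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230.

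Anil, C., Lucas, J., Grosse, R., 2019. Sorting out Lipschitz function approximation. ICML.

Beardwood, J., Halton, J.H., Hammersley, J.M., 1959. The shortest path through many points. Proc. Cambridge Philos. Soc. 55.

Béthune, L., et al., 2022. Pay attention to your loss: understanding misconceptions about Lipschitz neural networks. NeurIPS.

Birgé, L., Massart, P., 1993. Rates of convergence for minimum contrast estimators. Probab. Theory Related Fields 97.

Bishop, C.M., 1995. Training with noise is equivalent to Tikhonov regularization. Neural Comput. 7.

Cox, J.T., Gandolfi, A., Griffin, P.S., Kesten, H., 1993. Greedy lattice animals I: upper bounds. Ann. Appl. Probab. 3.

Dal Maso, G., Modica, L., 1986. Nonlinear stochastic homogenization and ergodic theory. J. Reine Angew. Math. 368.

Dobrić, V., Yukich, J.E., 1995. Asymptotics for transportation cost in high dimensions. J. Theoret. Probab. 8.

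Dudley, R.M., 1969. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. 40.

González-Sanz, A., Kunkel, L., Langer, S., 2026. Approximation and estimation with Lipschitz-constrained GroupSort2 networks. arXiv:2611.39763.

Goujon, A., 2026. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

Kur, G., Putterman, E., Rakhlin, A., 2023. On the variance, admissibility, and stability of empirical risk minimization. NeurIPS.

Kur, G., Rakhlin, A., Guntuboyina, A., 2020. On suboptimality of least squares with application to estimation of convex bodies. COLT.

Murari, D., Furuya, T., Schönlieb, C.-B., 2026. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

Shi, J., Chen, Z., Huang, J., Wang, H., 2026. Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. arXiv:2611.23979.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10.

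Tan, W.G.Y., Wu, Z., 2023. Robust machine learning modeling for predictive control using Lipschitz-constrained neural networks. arXiv:2308.13721.

Temam, R., 1985. Mathematical Problems in Plasticity. Gauthier-Villars.

von Luxburg, U., Bousquet, O., 2004. Distance-based classification with Lipschitz functions. J. Mach. Learn. Res. 5.
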